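\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Prob}[1]{\Pr\left[#1\right]}
\newcommand{\ent}[1]{\mathbb{H}\left[#1\right]}
\newcommand{\IC}{\mathrm{IC}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\prt}{\mathcal{GP}}
\newcommand{\rand}{\mathcal{RS}}
\newcommand{\good}{\mathit{Good}}
\newcommand{\out}{\mathit{Out}}
\renewcommand{\paragraph}[1]{\medskip\noindent{\bf #1.}\ }

\title{A Short Proof of the General Lower Bound Theorem\\ for Distributed Graph Computations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $k$-machine model, an $n$-vertex graph is spread at random over $k\ge 2$ machines, which communicate in rounds over links of bandwidth $B$. The General Lower Bound Theorem of Pandurangan, Robinson, and Scquizzato says, roughly, that if in almost every run the output of some machine lowers the surprisal of a function of the input by about $\IC$ bits, then the algorithm needs $\Omega(\IC/(Bk))$ rounds. Their proof takes several pages of estimates on entropy and mutual information.

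We prove the theorem at full strength with Bayes' rule and a union bound. Its premises force some machine to produce an exponentially unlikely output, and a fast algorithm has too few possible outputs for this to happen often.

The same count gives short proofs of the two original applications, for algorithms with any constant positive success probability:
\begin{itemize}
\item \emph{PageRank:} for $2\le k\le\sqrt n$ and a fixed reset probability, approximating all PageRank values of a directed graph to a small enough constant relative error takes $\Omega(n/(Bk^2))$ rounds.
\item \emph{Triangle enumeration:} for $3\le k\le n$, this problem takes $\Omega(n^2/(Bk^{5/3}))$ rounds.
\end{itemize}
\end{abstract}

\section{Introduction}

When a graph is too large for one computer and is processed by a cluster, most of the cost usually lies in communication. The $k$-machine model of Klauck, Nanongkai, Pandurangan, and Robinson~\cite{KNPR} isolates this cost, and asks how the number of communication rounds depends on the size of the graph and on the number of machines.

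Pandurangan, Robinson, and Scquizzato~\cite{PRS} introduced a general tool for problems with large outputs, the \emph{General Lower Bound Theorem}. It converts two inequalities, which describe what a machine knows before and after the computation, into a lower bound on the number of rounds. They used it to derive nearly tight bounds for PageRank and for triangle enumeration. The purpose of this paper is to give a short and elementary proof of their theorem.

\subsection{The Model}

There are $k\ge2$ machines $M_1,\dots,M_k$, with a link between every two. In each synchronous round, a machine may send at most $B\ge1$ bits over each of its links. Local computation is free. A $T$-round algorithm stops after at most $T$ rounds in every run, and each machine then produces an output. Any machine may output any part of the solution.

The input is a graph $G$ on $n\ge k$ vertices. Under the \emph{random vertex partition}, each vertex gets a uniformly random \emph{home machine}, independently of the other vertices and of $G$. A machine initially knows the vertices it hosts, their incident edges, and the homes of their neighbors. In a directed graph it knows both incoming and outgoing edges, which only strengthens the lower bounds. As in~\cite[Section~2.1]{PRS}, all random bits of the algorithm form one public string. Error probabilities are taken over the partition and this string. Asymptotic notation refers to $n\to\infty$, and logarithms are to base $2$.

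\subsection{Our Results}

Our main contribution is the proof of the General Lower Bound Theorem (Theorem~\ref{thm:main}) in Section~\ref{sec:proof}. It uses no lemma and no outside result. It also gives an explicit constant, and it needs the two premises to hold in only half of the runs.

We then apply the counting step of the proof directly to the two problems studied in~\cite{PRS}. Both bounds hold for any constant positive success probability.

\medskip\noindent{\bf 1. PageRank Computation.} Section~\ref{sec:pr} proves the bound $\Omega(n/(Bk^2))$ for a fixed reset probability, a small enough constant relative error, and $2\le k\le\sqrt n$. (For larger $k$, the quantity $n/(Bk^2)$ is below one.) The statement in~\cite{PRS} assumes $k=\Omega(\log^2 n)$ and error probability $o(1/k)$.

\medskip\noindent{\bf 2. Triangle Enumeration.} Section~\ref{sec:tri} proves the bound $\Omega(n^2/(Bk^{5/3}))$ for $3\le k\le n$. The statement in~\cite{PRS} assumes $k=\Omega(\log n)$ and error probability $o(k^{-2/3})$.

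\subsection{Overview of Techniques}

The proof in~\cite{PRS} selects, for each run, the machine whose output has the most mutual information with a given function $Z$ of the input. It converts the premises into bounds on two conditional entropies, estimates the contribution of the exceptional runs, and passes from outputs to transcripts. Finally, it bounds the entropy of a transcript by counting transcripts.\footnote{Our comparisons with~\cite{PRS}, and its statement numbers, refer to the arXiv version.}

We keep only this last count. The premises concern individual probabilities, and we use them in that form. If observing an event multiplies the probability of another event by $2^{\Delta}$, then the observed event had probability at most $2^{-\Delta}$. Hence some machine produces a very unlikely output. At this point $Z$ and its entropy have dropped out, and a union bound over machines and outputs finishes the proof.

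The union bound also deals with the one delicate feature of the statement, namely that the machine satisfying the premises may change from run to run. Because of this feature, the mutual information of every single machine can be smaller than $\IC$ by a factor of order $k$. We give an example after the proof.

\subsection{Related Work}

The theorem and the count of transcripts are due to~\cite{PRS}, and we know of no other proof of the general statement. The closest work is that of Izumi and Le Gall~\cite{IL}. They give an entropy proof that triangle enumeration in the congested clique, with error probability below $1/32$, takes $\Omega(n^{1/3}/\log n)$ expected rounds. Adamson, Rosenbaum, and Spirakis~\cite{ARS} extend that argument to hypergraphs. Dufoulon, Pandurangan, and Robinson~\cite{DPR} prove a general lower bound for energy complexity, whose hypothesis is a bound on mutual information.

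The principle behind our proof is a standard one in cryptography: side information with few possible values is unlikely to make a secret much more predictable. See Cachin and Maurer~\cite{CM} and Dodis, Ostrovsky, Reyzin, and Smith~\cite[Lemma~2.2]{DORS}. Our contribution is to observe that the elementary argument behind this principle proves the whole General Lower Bound Theorem.

For triangles we follow~\cite{PRS,IL} in using a random graph together with the bound on triangles in terms of edges found in Rivin~\cite{Rivin}. For PageRank we modify the graph of short paths in~\cite{PRS}, replacing its random identifiers by the familiar device of sharing a bit as the XOR of two bits. Small gadgets that a random partition is likely to split also appear in~\cite{KPRR}.

\subsection{Preliminaries}

The following definitions are needed only for the applications.

\paragraph{PageRank} Let $G$ be a directed graph whose out-degrees $d(u)$ are all positive, and let $\rho\in(0,1)$ be the reset probability. The PageRank vector is the unique solution of
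\[
\pi(v)=\frac{\rho}{n}+(1-\rho)\sum_{u\to v}\frac{\pi(u)}{d(u)} .
\]
A run computes a \emph{$\delta$-approximation} if every vertex $v$ gets an estimate from some machine, and all estimates for $v$ lie in $[(1-\delta)\pi(v),(1+\delta)\pi(v)]$.

\paragraph{Triangle enumeration} Each machine lists triples of vertices. A run is correct if the union of the lists is exactly the set of triangles of $G$.

\section{Lower Bounds}

\subsection{The General Lower Bound Theorem}

We use the setting and notation of~\cite{PRS}. Let $\prt$ be the set of all partitions $\bp=(p_1,\dots,p_k)$ of the graphs in a given family, where $p_i$ is the input of $M_i$. Let $\rand$ be the set of random strings. A \emph{run} is a pair $(\bp,r)$, drawn uniformly from $\prt\times\rand$, and $\cA_i(\bp,r)$ is the output of $M_i$ in that run. Inside a probability, $p_i$, $r$, and $\cA_i(\bp,r)$ stand for the events that the input of $M_i$, the random string, and the output of $M_i$ take these values. We write $\ent{Z}$ for the entropy of $Z$.

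\begin{theorem}[General Lower Bound Theorem~\cite{PRS}]\label{thm:main}
Let $Z$ be a function of the input graph, and let $\IC=\IC(n,k)\le\ent{Z}$ be a positive integer.\footnote{The inequality $\IC\le\ent{Z}$ is implicit in the statement in~\cite{PRS} and explicit in its proof. Premise~\eqref{eq:after} forces it as soon as $\good$ is nonempty.} Let $\cA$ be a $T$-round algorithm with error probability $\epsilon=o(\IC/\ent{Z})$, and let $\good$ contain at least a $1-\epsilon-n^{-\Omega(1)}$ fraction of the runs. Assume that each $(\bp,r)\in\good$ has an index $i$, which may depend on $(\bp,r)$, such that
\begin{align}
\Prob{Z=z\mid p_i,r}&\le 2^{-(\ent{Z}-o(\IC))},\label{eq:before}\\
\Prob{Z=z\mid \cA_i(\bp,r),p_i,r}&\ge 2^{-(\ent{Z}-\IC)}\label{eq:after}
\end{align}
for all $z$ for which the left side of~\eqref{eq:after} is positive. Then
\[
T=\Omega\left(\frac{\IC}{Bk}\right).
\]
\end{theorem}

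\paragraph{Intuition} Before the first round, a machine could write down every output that it might produce. If $T$ is small, this list is short. The premises require some machine to end on a very unlikely entry of its list, and the unlikely entries of $k$ short lists carry little probability in total.

\subsection{Proof of the General Lower Bound Theorem}\label{sec:proof}

\begin{proof}
Put $\Delta=\IC-o(\IC)$, with the $o(\IC)$ term of~\eqref{eq:before}. Since $\epsilon=o(1)$, for large $n$ we have $\Prob{\good}\ge1/2$ and $\Delta>0$. Call the output of $M_i$ in a run $(\bp,r)$ \emph{rare} if $\Prob{\cA_i(\bp,r)\mid p_i,r}\le2^{-\Delta}$.

\emph{Every good run has a rare output.} Take the index $i$ given by the premises, and let $z$ be the value of $Z$ in this run. By Bayes' rule, \eqref{eq:before}, and~\eqref{eq:after},
\[
\Prob{\cA_i(\bp,r)\mid p_i,r}\le\frac{\Prob{Z=z\mid p_i,r}}{\Prob{Z=z\mid\cA_i(\bp,r),p_i,r}}\le2^{-\Delta}.
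\]
In particular $T\ge1$, since without communication the left side equals $1$.

\emph{Few runs have a rare output.} Fix $i$, $p_i$, and $r$. The output of $M_i$ is now determined by what it receives. In each round, each of its links delivers either nothing or a string of at most $B$ bits, which makes at most $2^{B+1}$ possibilities. So $M_i$ has at most $2^{(B+1)kT}$ possible outputs, and the rare ones have total conditional probability at most $2^{(B+1)kT-\Delta}$. Averaging over $(p_i,r)$ and summing over $i$ gives
\begin{equation}\label{eq:count}
\frac12\le\Prob{\good}\le k\cdot2^{(B+1)kT-\Delta}.
\end{equation}
Since $\log(2k)\le k\le kT$, we conclude that $\Delta\le(B+2)kT$, that is, $T\ge\dfrac{\IC-o(\IC)}{(B+2)k}$.
\end{proof}

The proof applies unchanged to any distribution on runs under which $\Prob{\good}\ge1/2$. The rest of the paper is not needed for Theorem~\ref{thm:main}.

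\paragraph{Comparison with mutual information} Write $\out_i$ for the output of $M_i$ as a random variable. One might try to shorten the original proof by showing that some machine has mutual information $\mathbb{I}[\out_i;Z\mid p_i,r]=\Omega(\IC)$. The premises do not imply this.

Let $k=\lfloor\sqrt n\rfloor$, let $Z=G$ be a uniformly random graph, and let $\IC=\ent{Z}=\binom n2$. Every machine learns $G$, but only the machine $M_i$ with $i\equiv|E(G)|\pmod k$ outputs it. Call a run good if each machine hosts at most $2n/k$ vertices. By a Chernoff bound, a run is good with probability $1-e^{-\Omega(\sqrt n)}$. In a good run, the machine that outputs $G$ satisfies~\eqref{eq:after}. It also satisfies~\eqref{eq:before}, because it initially sees at most $2n^2/k=o(\IC)$ vertex pairs.

Now condition on $r$ and on the input $p_i$ of any machine in a good run. The number of edges it does not see is binomial with $\Theta(n^2)$ fair trials. This distribution is unimodal and its atoms are $O(1/n)$, so each residue modulo $k$ has probability $1/k+O(1/n)$. Thus $M_i$ outputs $G$ with conditional probability $O(1/k)$, and
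\[
\mathbb{I}[\out_i;Z\mid p_i,r]\le\ent{\out_i\mid p_i,r}\le1+O(\IC/k).
\]
In particular, the intermediate bound $\IC-o(\IC)$ in~\cite[Lemma~2]{PRS} can fail when the index $i$ depends on the run. The proof above shows that the theorem itself holds in this case too.

\subsection{Counting Guesses}

For the applications it is quickest to use the count behind~\eqref{eq:count} directly. Fix the homes of all vertices and the random string, and let the graph be random. Suppose that each machine has a fixed family of \emph{hidden bits}: functions of the graph that are independent and uniform conditioned on that machine's input. Suppose also that a fixed rule reads each output of the machine as guesses for some of its hidden bits, at most one guess per bit.

\begin{lemma}\label{lem:guess}
In a $T$-round algorithm, the probability that some machine makes at least $\Delta$ guesses, all of them right, is at most $k\cdot2^{(B+1)kT-\Delta}$.
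\end{lemma}

\begin{proof}
Given its input, a machine has at most $2^{(B+1)kT}$ possible outputs. A fixed output with at least $\Delta$ guesses has all of them right with conditional probability at most $2^{-\Delta}$. Sum over the outputs, average over the input, and sum over the machines.
\end{proof}

The bound persists when we average over the homes and the random string. So if the event in the lemma has probability $\Omega(1)$ and $\Delta=\omega(\log k)$, then
\begin{equation}\label{eq:guess}
T=\Omega\left(\frac{\Delta}{Bk}\right).
\end{equation}

\subsection{A Lower Bound for PageRank Computation}\label{sec:pr}

\begin{theorem}
Fix $\rho\in(0,1)$, $0<\delta\le(1-\rho)^3/8$, and $\gamma>0$, and let $2\le k\le\sqrt n$. Under the random vertex partition, an algorithm that computes a $\delta$-approximation of PageRank on $n$-vertex directed graphs with probability at least $\gamma$ needs $\Omega(n/(Bk^2))$ rounds.
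\end{theorem}

We build a graph in which $\Omega(n)$ PageRank values each reveal the XOR of two random bits, where no machine initially sees both bits.

\begin{proof}
\emph{The lower bound graph.} Take $q=\lfloor(n-2)/7\rfloor$ disjoint gadgets of seven vertices. Arrange the remaining vertices in a directed cycle, and call one of them $w$. Each gadget has vertices $s,a_0,a_1,b_0,b_1,v_0,v_1$ and its own independent fair bits $x,y$. Its edges are
\[
s\to a_x,\qquad a_c\to b_c,\qquad b_c\to v_{c\oplus y},\qquad v_c\to w\qquad(c\in\{0,1\}).
\]
All out-degrees are $1$. The gadget consists of a path of four vertices ending at $v_{x\oplus y}$ and a path of three vertices ending at $v_{1\oplus x\oplus y}$. Hence, with $\lambda=1-\rho$,
\[
\pi(v_0)=\frac{\rho}{n}\cdot
\begin{cases}
1+\lambda+\lambda^2+\lambda^3&\text{if }x\oplus y=0,\\
1+\lambda+\lambda^2&\text{if }x\oplus y=1.
\end{cases}
\]
The ratio of these values exceeds $1+\lambda^3/3$, while $(1+\delta)/(1-\delta)\le1+2\lambda^3/7$. So comparing a correct estimate of $\pi(v_0)$ with a fixed threshold reveals $x\oplus y$.

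\emph{Hidden bits.} Call a gadget \emph{split} if no machine hosts both a vertex of $\{s,a_0,a_1\}$ and a vertex of $\{b_0,b_1,v_0,v_1\}$. The edges at the first set depend only on $x$, and those at the second set only on $y$. Thus each machine misses at least one of the two bits of every split gadget, and the values $x\oplus y$ of the split gadgets are hidden bits for every machine. Using the threshold, we read a machine's first estimate for $v_0$ in a split gadget as a guess for $x\oplus y$.

\emph{Many guesses.} A gadget is split if the first set goes to machines of index at most $k/2$ and the second set to the other machines. So gadgets are split independently, each with probability at least $3^{-7}$. By a Chernoff bound, at least $3^{-7}q/2$ of them are split with probability $1-o(1)$. If the run is also correct, some machine makes at least $\Delta=3^{-7}q/(2k)$ guesses, all right. This happens with probability at least $\gamma-o(1)$. Since $\Delta=\Theta(n/k)=\omega(\log k)$, the theorem follows from~\eqref{eq:guess}.
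\end{proof}

\subsection{A Lower Bound for Triangle Enumeration}\label{sec:tri}

\begin{theorem}
Fix $\gamma>0$, and let $3\le k\le n$. Under the random vertex partition, an algorithm that enumerates the triangles of $n$-vertex graphs with probability at least $\gamma$ needs $\Omega(n^2/(Bk^{5/3}))$ rounds.
\end{theorem}

We count the triangles whose vertices have three different homes, since a machine that lists one of them vouches for an edge outside its input. The condition $k\ge3$ is necessary: with two machines, every triangle is visible to one of them from the start.

\begin{proof}
\emph{The input graph distribution.} Include each possible edge independently with probability $1/2$. Call a triangle \emph{scattered} if its vertices have three different homes, and let $t$ be the number of scattered triangles. Then
\[
\mathbb{E}[t]=\frac18\left(1-\frac1k\right)\left(1-\frac2k\right)\binom n3\ge\frac1{36}\binom n3 .
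\]
Vertex-disjoint triples contribute independently, so $t$ has variance $O(n^5)$. By Chebyshev's inequality, $t\ge n^3/300$ with probability $1-O(1/n)$.

\emph{Hidden bits.} Let $S_i$ be the set of vertices hosted by $M_i$. Its hidden bits are the edge indicators of the pairs disjoint from $S_i$. We read its output as guessing ``present'' for each such pair that lies in a listed triple. Let $g_i$ be the number of these pairs, and let $g=\max_i g_i$. In a correct run all guesses are right.

\emph{Many guesses.} A graph with $m$ edges has at most $m^{3/2}$ triangles~\cite{Rivin}. Indeed, if its adjacency eigenvalues are $\mu_j$, then six times the number of triangles is $\sum_j\mu_j^3\le(\sum_j\mu_j^2)^{3/2}=(2m)^{3/2}$. A scattered triangle listed by $M_i$ consists either of one vertex of $S_i$ and one guessed pair, or of three guessed pairs. Therefore, in a correct run,
\[
t\le\sum_{i=1}^k\left(|S_i|\,g_i+g_i^{3/2}\right)\le ng+kg^{3/2}.
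\]
If $t\ge n^3/300$, one of the last two terms is at least $n^3/600$. In either case $g\ge\Delta$, where $\Delta=n^2/(600k^{2/3})$. So with probability at least $\gamma-o(1)$, some machine makes at least $\Delta$ guesses, all right. Since $\Delta=\omega(\log k)$, the theorem follows from~\eqref{eq:guess}.
\end{proof}

\paragraph{The congested clique} If $k=n$ and each machine hosts exactly one vertex, then every triangle is scattered. The same proof recovers the bound $\Omega(n^{1/3}/B)$ of~\cite{IL,PRS} on the worst-case number of rounds, for any constant positive success probability.

\section{Conclusions}

The General Lower Bound Theorem follows from two facts: an output that reveals much is unlikely, and a machine that receives few bits has few possible outputs. The argument uses nothing about graphs or about the way the input is partitioned. It should therefore be useful in other models in which one can bound the number of transcripts that a single participant may receive.

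\begin{thebibliography}{9}

\bibitem{ARS}
D.~Adamson, W.~Rosenbaum, and P.~G. Spirakis.
Distributed triangle and simplex enumeration in hypergraphs.
arXiv:2602.17834, 2026.

\bibitem{CM}
C.~Cachin and U.~M. Maurer.
Linking information reconciliation and privacy amplification.
\emph{J. Cryptology}, 10(2):97--110, 1997.

\bibitem{DORS}
Y.~Dodis, R.~Ostrovsky, L.~Reyzin, and A.~Smith.
Fuzzy extractors: How to generate strong keys from biometrics and other noisy data.
\emph{SIAM J. Comput.}, 38(1):97--139, 2008.

\bibitem{DPR}
F.~Dufoulon, G.~Pandurangan, and P.~Robinson.
Tight energy lower bounds for distributed graph algorithms.
In \emph{Proc. DISC}, 2026. arXiv:2608.18992.

\bibitem{IL}
T.~Izumi and F.~Le~Gall.
Triangle finding and listing in CONGEST networks.
In \emph{Proc. PODC}, 2017. arXiv:1705.09061.

\bibitem{KNPR}
H.~Klauck, D.~Nanongkai, G.~Pandurangan, and P.~Robinson.
Distributed computation of large-scale graph problems.
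In \emph{Proc. SODA}, 2015. arXiv:1311.6209.

\bibitem{KPRR}
C.~Konrad, S.~V. Pemmaraju, T.~Riaz, and P.~Robinson.
The complexity of symmetry breaking in massive graphs.
In \emph{Proc. DISC}, 2019. arXiv:2105.01833.

\bibitem{PRS}
G.~Pandurangan, P.~Robinson, and M.~Scquizzato.
On the distributed complexity of large-scale graph computations.
arXiv:1602.08481. Also in \emph{Proc. SPAA}, 2018, and \emph{ACM Trans. Parallel Comput.}, 8(2), 2021.

\bibitem{Rivin}
I.~Rivin.
Counting cycles and finite dimensional $L^p$ norms.
\emph{Adv. Appl. Math.}, 29(4):647--662, 2002.

\end{thebibliography}

\end{document}
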